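\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\RL}{\mathcal{RL}_\infty}
\newcommand{\RH}{\mathcal{RH}_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Cost of Physical Realizability in $\mathcal{H}_2$ Model Reduction of Stable Linear Quantum Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares physically realizable reduced models of a stable linear quantum stochastic system, active or passive, with unconstrained classical ones. Suppose that the system has peak gain at most $\kappa$, where $\kappa\ge2$, and that a stable classical model of order $r$ approximates it with $\mathcal{H}_2$ error $e$. For each $\varepsilon>0$ we construct a stable, physically realizable model with at most $C_\varepsilon r\log\kappa$ modes and error at most $(\sqrt2+\varepsilon)e$. The constant $C_\varepsilon$ depends only on $\varepsilon$. If the system has $m$ input and $\ell$ output fields with $m\ge2\ell$, the reduced model has the same fields. Otherwise it has $2\ell-m$ further vacuum inputs, whose contribution is counted in the error. Both estimates are sharp: $\sqrt2$ cannot be lowered under any bound on the number of modes in terms of $r$ and $\kappa$, and every fixed error factor requires order $r\log\kappa$ modes in the worst case. The construction is based on tangential interpolatory projection.
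\end{abstract}

\section{Introduction}

Networks of optical cavities, parametric amplifiers and mechanical resonators are commonly described by linear quantum stochastic systems. These look like classical state-space models, but their coefficients obey quadratic constraints that express the preservation of commutation relations. The constraints are known as the physical realizability conditions \cite{JNP08}. Every mode of a coherent filter or controller has to be built, so one would like to replace a large system by a small one with nearly the same transfer function. The replacement must again be physically realizable and stable.

Singular perturbation \cite{BvHS08} applies when time scales are separated. Quasi-balanced truncation \cite{Nurd14} comes with an a priori error bound, but requires a commutation property of the Gramians that generic systems lack \cite{TN14}. Techakesari and Nurdin \cite{TN15} introduced a tangential interpolatory projection that preserves physical realizability for general systems. They gave conditions for its stability in the completely passive case and selected the interpolation data heuristically. The $\mathcal{H}_2$ problem has since been approached through matrix inequalities with nonlinear equality constraints by Wu, Xue, Zhang and Petersen \cite{WXZP24}, and through a symplectic version of the iterative rational Krylov algorithm \cite{GAB08} by Borz\`i and Zhang \cite{BZ26}. To our knowledge, none of these methods has been shown to come within a fixed factor of the best error for general active systems.

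It is observed in \cite{TN15} that quantum mechanics ties the left projection matrix to the right one, which removes half of the freedom of classical interpolation. This raises a question that is independent of any algorithm: \emph{how much worse must a quantum reduced model be than a classical one?} We give an answer in the $\mathcal{H}_2$ norm for stable systems with $m$ input fields, $\ell$ output fields and peak gain at most $\kappa$, where $\kappa\ge2$.
\begin{enumerate}
\item[(i)] The error of any stable classical model of order $r$ is matched, up to the factor $\sqrt2+\varepsilon$, by a stable, physically realizable model with $\max\{m,2\ell\}$ inputs and at most $C_\varepsilon r\log\kappa$ modes (Theorem~\ref{thm:main}). The model can also be made to satisfy $r$ prescribed right tangential interpolation conditions in the open right half plane. The constant does not depend on the number of modes or fields of the original system, or on its stability margin.
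\item[(ii)] The factor $\sqrt2$ is optimal, already for passive systems with one field (Theorem~\ref{thm:sqrt2}).
\item[(iii)] The order $r\log\kappa$ is optimal for every fixed error factor, already for $m=2$ and $\ell=1$ (Theorem~\ref{thm:log}).
\end{enumerate}
The lower bounds allow the reduced model any number of additional inputs. In the worst case, then, physical realizability costs 3~dB of accuracy, together with a number of modes per classical state that is proportional to the peak gain in decibels.

No input is added when $m\ge2\ell$, as in both active examples of \cite{TN15}. When $m<2\ell$ we add vacuum inputs, as is customary in coherent control \cite{JNP08,VP15}, and count their whole contribution as error. We do not decide whether they can be avoided for active systems. For completely passive systems they can: the projection of \cite{TN15}, with suitable data, is within a factor two of the best classical model of the same order (Corollary~\ref{cor:passive}).

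The passive result holds because Galerkin projection interpolates without increasing the $\mathcal{H}_2$ norm. Projections of this type go back to work on matching first- and second-order information \cite{MR76,DS87}; see also \cite{Enq11}. For active systems the preserved form is indefinite and controls neither norm nor stability. Our main idea is to adjoin to the system a low-order reference function that carries the opposite commutator. The constraint then becomes homogeneous, and a homogeneous constraint can be handled by two passive projections and one orthogonal projection. The resulting model is not obtained by projecting the original state space.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:interp} develops the interpolation tools, and Section~\ref{sec:main} proves the main theorem. The examples that give the lower bounds are in Section~\ref{sec:sharp}, and Section~\ref{sec:conclusion} concludes.

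\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\imath=\sqrt{-1}$. Conjugation of a scalar is denoted by $^*$. Entrywise conjugation, transposition and the adjoint of a matrix are denoted by $^\#$, $^\top$ and $^\dagger$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. We put $\JJ_k=I_k\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $J=\imath\JJ$, omitting sizes that are clear. A \emph{signature matrix} is a constant Hermitian unitary matrix, such as $J$. For nonnegative numbers, and in the order of Hermitian matrices, $a\lesssim b$ means $a\le cb$ with an \emph{absolute} constant $c$.

Rational matrices may have complex coefficients. We set $X^\dagger(s)=X(-s^*)^\dagger$ and $X^\#(s)=X(s^*)^\#$, and call $X$ \emph{real} if $X^\#=X$. The \emph{axis} is the imaginary axis together with $\infty$, and $\RL$ is the set of rational matrices without poles on it. A member of $\RL$ is \emph{stable} if it has no poles in the right half plane, and $\RH$ consists of the stable, strictly proper ones. The \emph{stable and antistable parts} of a member of $\RL$ are taken strictly proper. We use
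\[
\langle X,Y\rangle=\frac1{2\pi}\int_{\mathbb R}\tr X(\imath\omega)Y(\imath\omega)^\dagger\,d\omega,\qquad \|X\|_2^2=\langle X,X\rangle,\qquad \|X\|_\infty=\sup_\omega\|X(\imath\omega)\|.
\]
A stable $U$ is \emph{co-inner} if $UU^\dagger=I$, and \emph{inner} if it is also square. The McMillan degree $\deg X$ is subadditive under sums, products and concatenation, and invariant under inversion, $^\dagger$ and $^\#$.

We use three standard facts. For the first two see \cite[Ch.~13]{ZDG96}.
\begin{enumerate}
\item[(F1)] If $\Phi\in\RL$ is positive definite on the axis, then $\Phi=OO^\dagger$ with $O$ and $O^{-1}$ stable and $\deg O\le\deg\Phi$. A nonnegative scalar $\Phi\in\RL$ also has a stable factor $O$.
\item[(F2)] For $X\in\RL$ there is an inner $\Psi$ with $\deg\Psi\le\deg X$ such that $X\Psi$ is stable.
\item[(F3)] If $X$ is a $p\times q$ rational matrix and $k\le q-p$, there is a co-inner $k\times q$ matrix $S$ with $XS^\dagger=0$ and $\deg S\lesssim\deg X$.
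\end{enumerate}
To obtain (F3), take $k$ columns $P$ of a minimal polynomial basis of $\ker X$. Their degrees $d_i$ sum to at most $\deg X$ \cite{VVK79}. Dividing row $i$ of $P^\dagger$ by $(s+1)^{d_i}$ gives a stable matrix of full row rank on the axis, which is then normalized by (F1).

Finally, let $\Upsilon=I_k\otimes(1,-\imath)^\top/\sqrt2$. Then $[\Upsilon,\Upsilon^\#]$ is unitary and $J=\Upsilon\Upsilon^\dagger-\Upsilon^\#\Upsilon^\top$. Real rational matrices $X$ with $2k$ columns therefore correspond bijectively to complex rational matrices $L$ with $k$ columns, through
\begin{equation}\label{eq:real}
L=X\Upsilon,\quad X=L\Upsilon^\dagger+L^\#\Upsilon^\top,\qquad XJX^\dagger=LL^\dagger-(LL^\dagger)^\#,\quad \|X\|_2^2=2\|L\|_2^2 .
\end{equation}

\subsection{Linear quantum stochastic systems and their transfer functions}

In quadrature form, a system with $n$ modes, $m$ input fields and $\ell\le m$ output fields is
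\[
dx=Ax\,dt+B\,dw,\qquad dy=Cx\,dt+D\,dw,
\]
where $x,w,y$ have $2n,2m,2\ell$ entries and the matrices are real. As in \cite{JNP08,TN15}, it is \emph{physically realizable} if
\begin{equation}\label{eq:pr}
A\JJ_n+\JJ_nA^\top+B\JJ_mB^\top=0,\qquad \JJ_nC^\top+B\JJ_mD^\top=0,\qquad D\JJ_mD^\top=\JJ_\ell .
\end{equation}
It is \emph{stable} if $A$ is Hurwitz. By \eqref{eq:pr}, the transfer function $\Xi(s)=D+C(sI-A)^{-1}B$ satisfies
\begin{equation}\label{eq:freq}
\Xi J\Xi^\dagger=J .
\end{equation}
The error of a reduced model $\Xi_r$ is $\|[\Xi,0]-\Xi_r\|_2$, where the zero block corresponds to additional inputs, if there are any. A finite error forces $\Xi_r(\infty)=[D,0]$.

We need a converse of \eqref{eq:freq} that retains stability. It uses the augmentation of commuting variables by conjugate ones from \cite{JNP08}. For the square case see also \cite{SP16}.

\begin{lemma}\label{lem:realize}
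A real, stable $2\ell\times2m$ rational matrix $\Xi$ that satisfies \eqref{eq:freq} is the transfer function of a stable, physically realizable system with at most $\deg\Xi$ modes.
\end{lemma}

\begin{proof}
Take a minimal real realization, and let the skew-symmetric matrix $\Theta$ solve $A\Theta+\Theta A^\top+B\JJ B^\top=0$. The stable part of $\Xi\JJ\Xi^\dagger$ is $C(sI-A)^{-1}(\Theta C^\top+B\JJ D^\top)$. Thus \eqref{eq:freq} and observability give $\Theta C^\top+B\JJ D^\top=0$ and $D\JJ D^\top=\JJ$.

Choose coordinates in which $\Theta=\diag(\JJ_a,0_{b\times b})$, and partition accordingly. Then $A_{21}\JJ+B_2\JJ B_1^\top=0$ and $B_2\JJ D^\top=0$. A left eigenvector of $A_{22}$ that annihilates $B_2$ would also annihilate $A_{21}$, contrary to the controllability of $(A,B)$. So $(A_{22},B_2)$ is controllable, and we can choose a real $L$ such that $A_{33}=-A_{22}^\top+L\JJ B_2^\top$ is Hurwitz. Put
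\[
B_3=-C_2^\top\JJ D+L(I+\JJ D^\top\JJ D),\quad A_{31}=(A_{12}^\top-B_3\JJ B_1^\top)\JJ^{-1},\quad A_{32}=-\tfrac12B_3\JJ B_3^\top .
\]
Then $B_3\JJ D^\top=C_2^\top$ and $B_3\JJ B_2^\top=L\JJ B_2^\top$. Block multiplication shows that
\[
A'=\begin{bmatrix}A_{11}&A_{12}&0\\A_{21}&A_{22}&0\\A_{31}&A_{32}&A_{33}\end{bmatrix},\quad
B'=\begin{bmatrix}B_1\\B_2\\B_3\end{bmatrix},\quad C'=[C_1,C_2,0],\quad
\Theta'=\begin{bmatrix}\JJ_a&0&0\\0&0&I_b\\0&-I_b&0\end{bmatrix}
\]
satisfy \eqref{eq:pr} with $\Theta'$ in place of $\JJ_n$. The matrix $A'$ is Hurwitz, the transfer function is unchanged, and a permutation turns $\Theta'$ into $\JJ_{a+b}$.
\end{proof}

\section{Tangential Interpolation without Increase of Norm}\label{sec:interp}

We encode interpolation data in a matrix $W\in\RL$. A stable $\widehat Z$ interpolates a stable $Z$ along $W$ if $(Z-\widehat Z)W$ is stable. For $W=\nu/(s-\sigma)$ with $\Re\sigma>0$, this is the right tangential condition $\widehat Z(\sigma)\nu=Z(\sigma)\nu$.

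Suppose that $U=D+C(sI-A)^{-1}B$ with $A$ Hurwitz, and that the antistable part of $W$ has the minimal realization $N(sI-\Lambda)^{-1}M$. If $AX-X\Lambda+BN=0$, then
\begin{equation}\label{eq:sylv}
(sI-A)^{-1}BN(sI-\Lambda)^{-1}=X(sI-\Lambda)^{-1}-(sI-A)^{-1}X .
\end{equation}
Hence the antistable part of $UW$ is $(DN+CX)(sI-\Lambda)^{-1}M$.

Interpolation implies orthogonality. If $H,T\in\RH$ and $HT^\dagger$ is stable, then closing the contour on the right gives $\langle H,T\rangle=0$. Now let $Z,\widehat Z,Z_0$ be stable with a common value $Z_\infty$ at infinity. Expanding squares around $Z_\infty$ shows that
\begin{equation}\label{eq:compare}
\left.\begin{array}{l}(Z-\widehat Z)(Z_0-Z_\infty)^\dagger\ \text{is stable}\\[2pt] \|\widehat Z-Z_\infty\|_2\le\|Z-Z_\infty\|_2\end{array}\right\}\ \Longrightarrow\ \|\widehat Z-Z_0\|_2\le\|Z-Z_0\|_2 .
\end{equation}

\subsection{Completely passive systems}

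In annihilation-operator form, a completely passive system has complex matrices with
\begin{equation}\label{eq:passive}
A+A^\dagger+BB^\dagger=0,\qquad C^\dagger+BD^\dagger=0,\qquad DD^\dagger=I .
\end{equation}
If $A$ is Hurwitz, the transfer function is co-inner. Conversely, a minimal realization of a co-inner function satisfies \eqref{eq:passive} once its controllability Gramian is normalized to $I$. The projection in the next lemma is the right tangential version of the one in \cite[Section~4]{TN15}, and the stability argument follows that paper.

\begin{lemma}\label{lem:galerkin}
Let $U$ be co-inner and $W\in\RL$. There is a co-inner $\widehat U$ with $\widehat U(\infty)=U(\infty)$ and $\deg\widehat U\le\deg W$ such that $(U-\widehat U)W$ is stable and
\[
\|L(\widehat U-U(\infty))\|_2\le\|L(U-U(\infty))\|_2\quad\text{for every constant matrix }L .
\]
\end{lemma}

\begin{proof}
Realize $U$ as in \eqref{eq:passive}, and take $X$ as in \eqref{eq:sylv}. Write $X=V\widehat X$, where $V^\dagger V=I$ and $\widehat X$ has full row rank. The matrices $\widehat A=V^\dagger AV$, $\widehat B=V^\dagger B$, $\widehat C=CV$ and $D$ satisfy \eqref{eq:passive}, and $\widehat A\widehat X-\widehat X\Lambda+\widehat BN=0$. Let $\widehat U$ be their transfer function.

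Suppose that $z^\dagger\widehat A=\lambda z^\dagger$ with $z\neq0$ and $\Re\lambda\ge0$. By \eqref{eq:passive}, $\Re\lambda=0$ and $z^\dagger\widehat B=0$. Then $z^\dagger\widehat X(\lambda I-\Lambda)=0$, so $z^\dagger\widehat X=0$, a contradiction. Thus $\widehat A$ is Hurwitz and $\widehat U$ is co-inner.

Since $\widehat C\widehat X=CX$, the antistable parts of $UW$ and $\widehat UW$ agree. Both controllability Gramians are identities, so the norm inequality reads $\|LCV\|_F\le\|LC\|_F$.
\end{proof}

\begin{corollary}\label{cor:passive}
Let $U$ be the annihilation-form transfer function of a stable, completely passive system. Let $G$ be stable with $G(\infty)=U(\infty)$ and $\deg G\le r$. Projection along $W=(G-G(\infty))^\dagger$ gives a stable, completely passive system with the same fields and at most $r$ modes, and
\[
\|U-\widehat U\|_2\le2\|U-G\|_2 .
\]
\end{corollary}

\begin{proof}
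Lemma~\ref{lem:galerkin} and \eqref{eq:compare} give $\|\widehat U-G\|_2\le\|U-G\|_2$.
\end{proof}

\subsection{Functions with zero commutator}

The same conclusion holds for an indefinite constraint, at three times the order, provided that the constraint is homogeneous.

\begin{proposition}\label{prop:null}
Let $\Sigma$ be a signature matrix. Let $Z$ be stable with $Z\Sigma Z^\dagger=0$ and $ZZ^\dagger>0$ on the axis, and let $W\in\RL$. There is a stable $\widehat Z$ with $\widehat Z(\infty)=Z(\infty)$ and $\deg\widehat Z\le3\deg W$ such that
\[
\widehat Z\Sigma\widehat Z^\dagger=0,\qquad (Z-\widehat Z)W\ \text{is stable},\qquad \|\widehat Z-Z(\infty)\|_2\le\|Z-Z(\infty)\|_2 .
\]
\end{proposition}

\begin{proof}
After a constant unitary change of basis, $\Sigma=\diag(I,-I)$. Split the columns of $Z$ into $Z_\pm$ and the rows of $W$ into $W_\pm$. Then $Z_+Z_+^\dagger=Z_-Z_-^\dagger=\frac12ZZ^\dagger$. By (F1), $Z_\pm=OU_\pm$ with $U_\pm$ co-inner and the \emph{same} stable factor $O$. Apply Lemma~\ref{lem:galerkin} to $(U_\pm,W_\pm)$, and put $U=[U_+,U_-]$ and $\widehat U=[\widehat U_+,\widehat U_-]$.

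The antistable part of $UW$ has the form $T^\dagger M$, where $T^\dagger=N_1(sI-\Lambda)^{-1}$ and $\Lambda$ has size at most $\deg W$. Write $O_\infty=O(\infty)$. Define $\widehat O-O_\infty$ by projecting each row of $O-O_\infty$ orthogonally onto the complex linear span of the rows of $T$. Then $\deg\widehat O\le\deg W$ and $\|\widehat O-O_\infty\|_2\le\|O-O_\infty\|_2$. By \eqref{eq:sylv}, for $H\in\RH$ the antistable part of $HT^\dagger$ is
\[
-\Big(\frac1{2\pi}\int_{\mathbb R} HT^\dagger\,d\omega\Big)(sI-\Lambda)^{-1}.
\]
This vanishes for $H=O-\widehat O$, so $(O-\widehat O)UW$ is stable.

Set $\widehat Z=\widehat O\widehat U$. Then $\widehat Z\Sigma\widehat Z^\dagger=\widehat O\widehat O^\dagger-\widehat O\widehat O^\dagger=0$, and the degree bound holds. Interpolation follows from $Z-\widehat Z=(O-\widehat O)U+\widehat O(U-\widehat U)$.

For the norm, write $Z_\pm-Z_\pm(\infty)=(O-O_\infty)U_\pm+O_\infty(U_\pm-U_\pm(\infty))$. The integrand in the inner product of these two terms is $\tr\,(O-O_\infty)(I-U_\pm U_\pm(\infty)^\dagger)O_\infty^\dagger$. It is stable and decays like $s^{-2}$, so its integral is zero. Therefore
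\[
\|Z_\pm-Z_\pm(\infty)\|_2^2=\|O-O_\infty\|_2^2+\|O_\infty(U_\pm-U_\pm(\infty))\|_2^2 .
\]
The same identity holds for $\widehat O\widehat U_\pm$, and neither term on the right has increased.
\end{proof}

\section{Near-Optimal Model Reduction of Active Systems}\label{sec:main}

\begin{theorem}\label{thm:main}
For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, with $\log C_\varepsilon\lesssim\varepsilon^{-2}$, such that the following holds. Let $\Xi$ be the transfer function of a stable, physically realizable system with $m$ input and $\ell$ output fields, and let $\kappa\ge\max\{2,\|\Xi\|_\infty\}$. Let $G$ be any stable rational matrix with $G(\infty)=\Xi(\infty)$ and $\deg G\le r$, where $r\ge1$. Then there is a stable, physically realizable system with $\max\{m,2\ell\}$ input fields, $\ell$ output fields and at most $C_\varepsilon r\log\kappa$ modes whose transfer function satisfies
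\[
\|[\Xi,0]-\Xi_r\|_2\le(\sqrt2+\varepsilon)\,\|\Xi-G\|_2 .
\]
Given $r$ pairs $(\sigma_i,\nu_i)$ with $\Re\sigma_i>0$ and $\nu_i\in\mathbb C^{2m}$, the system can be chosen so that also $\Xi_r(\sigma_i)\left[\begin{smallmatrix}\nu_i\\0\end{smallmatrix}\right]=\Xi(\sigma_i)\nu_i$ for all $i$.
\end{theorem}

Throughout this section $\Xi,G,r,\kappa$ are as in the theorem, $E=\Xi-G$ and $e=\|E\|_2$. We enlarge the interpolation data to at most $2r$ pairs that are closed under conjugation.

\subsection{A low-order reference function}

We seek a function $R$ of low degree that has commutator exactly $J$ and is close to a bounded right multiple of $\Xi$. The first step is to remove any large peaks from $G$.

\begin{lemma}\label{lem:bounded}
There is a stable $G_1$ with $\deg G_1\le2r$, $\|G_1\|_\infty\le2\kappa$ and $\|\Xi-G_1\|_2\le3e$.
\end{lemma}

\begin{proof}
By (F1), write $4\kappa^2I-\Xi\Xi^\dagger=OO^\dagger$. The function $Y=(O^{-1}\Xi)^\dagger$ has no poles in the left half plane, and $\|Y\|_\infty\le1/\sqrt3$. We have
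\[
O=4\kappa^2(O^\dagger)^{-1}-GY-EY .
\]
The first term has zero stable part. The stable part of $GY$ has degree at most $r$ by \eqref{eq:sylv}, and that of $EY$ has norm at most $e/\sqrt3$. Thus $[\Xi,O]$ is within distance $2e/\sqrt3$ of a stable function of degree at most $2r$. Apply Corollary~\ref{cor:passive} to the co-inner function $[\Xi,O]/(2\kappa)$, and let $G_1$ be $2\kappa$ times the first block of the result.
\end{proof}

Equation \eqref{eq:freq} implies the uncertainty relation $\pm J\le\Xi\Xi^\dagger$. The next lemma restores it for $G_1$, up to a constant, by adding a small function of low degree. This is the only source of the factor $\log\kappa$. We use the Powers--St{\o}rmer inequality \cite{PS70} and the Araki--Yamagami inequality \cite{AY81},
\begin{equation}\label{eq:psay}
\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_1\quad(P,Q\ge0),\qquad \|(XX^\dagger)^{1/2}-(YY^\dagger)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .
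\end{equation}
The square root is replaced by rational functions with geometrically spaced poles, a device that goes back to Newman \cite{New64}.

\begin{lemma}\label{lem:majorant}
There is $H\in\RL$ with $\deg H\lesssim r\log\kappa$ and $\|H\|_2\lesssim e$ such that $\pm J\lesssim G_1G_1^\dagger+HH^\dagger$ on the axis.
\end{lemma}

\begin{proof}
We work at a fixed point of the axis and put $E_0=\Xi-G_1$ and $S=G_1G_1^\dagger$. It suffices to bound $J$. The argument applies equally to $-J$, and the two functions $H$ can be concatenated.

\emph{Step 1.} Let $\Delta=J-G_1JG_1^\dagger=\Xi JE_0^\dagger+E_0JG_1^\dagger$ and $H_0=\Delta/\kappa$. Since $I=J^2\le2(G_1JG_1^\dagger)^2+2\Delta^2\le8\kappa^2S+2\Delta^2$, we have
\begin{equation}\label{eq:floor}
\kappa^{-2}I\le8S+2H_0^2,\qquad\|H_0\|_F\le3\|E_0\|_F .
\end{equation}

\emph{Step 2.} Let $T=2S-J$ and $T_0=G_1(2I-J)G_1^\dagger$, so that $T\ge-I$ and $0\le T_0\le3S$. Put $\mu(x)=\operatorname{sgn}(x)|x|^{1/2}$. We claim that
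\begin{equation}\label{eq:mu}
\|\mu(T)-\mu(T_0)\|_F\le5\|E_0\|_F .
\end{equation}
Set $X_0=G_1(2I-J)^{1/2}$, $X_1=X_0-E_0J(2I-J)^{-1/2}$ and $T_1=X_1X_1^\dagger$. Substituting $J=(G_1+E_0)J(G_1+E_0)^\dagger$ in $T$ gives
\[
T=T_1-E_0\big(J+(2I-J)^{-1}\big)E_0^\dagger ,
\]
so $\|T-T_1\|_1\le2\|E_0\|_F^2$. Let $T_\pm\ge0$ be the positive and negative parts of $T$. As $T_1\ge0$, we get $\tr T_-\le2\|E_0\|_F^2$, and hence $\|T_+-T_1\|_1\le4\|E_0\|_F^2$. By \eqref{eq:psay}, the left side of \eqref{eq:mu} is at most
\[
\|T_-^{1/2}\|_F+\|T_+^{1/2}-T_1^{1/2}\|_F+\|T_1^{1/2}-T_0^{1/2}\|_F\le(\sqrt2+2+\sqrt2)\|E_0\|_F .
\]

\emph{Step 3.} Let $y$ range over the numbers $2^{-j}$ with $0\le j\le\lceil2\log_2\kappa\rceil$, and put $g_y(x)=y^{3/2}x/(x^2+y^2)$. Summing separately over $y\le|x|$ and $y>|x|$ gives $\sum_yy^3/(x^2+y^2)^2\le4/|x|$. Consequently
\begin{equation}\label{eq:g}
\sum_yg_y(x)^2\le4|x|,\qquad\sum_yg_y'(x)^2\le\frac4{|x|},\qquad\sum_y|g_y(x)-g_y(x')|^2\le16|\mu(x)-\mu(x')|^2 ,
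\end{equation}
where the third inequality follows by integrating the second. If $y\le|x|\le2y$, then $g_y(x)^2\ge2|x|/25$. Thus $|x|\le13\sum_yg_y(x)^2+\kappa^{-2}$ on $[-1,1]$.

Define $H_y=g_y(T)-g_y(T_0)$. If $(\lambda_i,u_i)$ and $(\lambda_j',v_j)$ are orthonormal eigenpairs of $T$ and $T_0$, then for every function $f$,
\[
\|f(T)-f(T_0)\|_F^2=\sum_{i,j}|f(\lambda_i)-f(\lambda_j')|^2|u_i^\dagger v_j|^2 .
\]
So \eqref{eq:mu} and \eqref{eq:g} give $\sum_y\|H_y\|_F^2\le400\|E_0\|_F^2$. Using $T\ge-I$, \eqref{eq:g} and \eqref{eq:floor}, we also get
\[
J\le2S+T_-\le2S+26\sum_y\big(g_y(T_0)^2+H_y^2\big)+\kappa^{-2}I\lesssim S+H_0^2+\sum_yH_y^2 .
\]

Let $H$ be the concatenation of $H_0$ and all $H_y$. Since $g_y(T)=\frac12y^{3/2}[(T+\imath yI)^{-1}+(T-\imath yI)^{-1}]$, and likewise for $T_0$, each block belongs to $\RL$ and has degree $\lesssim r$. Integrating the pointwise bounds gives $\|H\|_2\lesssim e$.
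\end{proof}

\begin{proposition}\label{prop:reference}
There are a stable $R$, a function $Y\in\RL$ and a signature matrix $\Sigma_0$ such that
\[
R\Sigma_0R^\dagger=J,\qquad\|Y\|_\infty\lesssim1,\qquad\|R-\Xi Y\|_2\lesssim e,\qquad\deg R+\deg Y\lesssim r\log\kappa .
\]
\end{proposition}

\begin{proof}
Let $P=[G_1,H]$ and $\Phi=PP^\dagger$, so that $c\Phi\pm J\ge0$ for an absolute constant $c$. If $\Phi v=0$ at a point of the axis, then $v^\dagger(c\Phi\pm J)v=0$, whence $Jv=0$ and $v=0$. Thus $M=P^\dagger\Phi^{-1}J\Phi^{-1}P$ belongs to $\RL$. It satisfies $M=M^\dagger$, $\|M\|_\infty\le c$ and $PMP^\dagger=J$.

Put $M_\pm=(M\pm I)/2$, so that $M=M_+^2-M_-^2$. By (F2), choose inner $\Psi_\pm$ such that $PM_\pm\Psi_\pm$ is stable. Set
\[
\begin{bmatrix}Y\\Y'\end{bmatrix}=[M_+\Psi_+,\ M_-\Psi_-],\qquad R=G_1Y+HY',\qquad\Sigma_0=\diag(I,-I).
\]
Then $R$ is stable and $R\Sigma_0R^\dagger=J$. The estimates follow from Lemmas~\ref{lem:bounded} and \ref{lem:majorant}.
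\end{proof}

\subsection{Interpolation and averaging}

Proposition~\ref{prop:null} applies to $[\Xi,R]$, but it perturbs $R$ and hence the commutator. We absorb the first-order effect of this perturbation into the reduced model, and treat the second-order effect as noise. Averaging several interpolants makes the perturbation small and yields the sharp constant. The averaging is in the spirit of greedy approximation in Hilbert space \cite{Jon92}.

\begin{proposition}\label{prop:average}
For each integer $K\ge2$ there are a stable $F$, a strictly proper $N\in\RL$ and a signature matrix $\Sigma_N$ such that $F(\sigma_i)\nu_i=\Xi(\sigma_i)\nu_i$ for all $i$, and
\[
FJF^\dagger+N\Sigma_NN^\dagger=J,\qquad\|\Xi-F\|_2^2+\|N\|_2^2\le\Big(2+\frac c{\sqrt K}\Big)e^2,\qquad\deg[F,N]\le c^Kr\log\kappa ,
\]
where $c$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $Z=[\Xi,R]$, $Z_0=[G,R]$ and $\Sigma=\diag(J,-\Sigma_0)$. Then $Z\Sigma Z^\dagger=0$, and $ZZ^\dagger>0$ on the axis by \eqref{eq:freq}. Let $Q$ consist of $I_{2m}$ followed by the columns $\nu_i/(s-\sigma_i)$. A product $XQ$ is stable exactly when $X$ is stable and $X(\sigma_i)\nu_i=0$ for all $i$.

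\emph{Step 1: successive interpolants.} For $k=1,\dots,K$, apply Proposition~\ref{prop:null} to $Z$ and write the result as $Z_k=[G+E_k,\ R+\Gamma_k]$. The data $W_k$ used at stage $k$ are the concatenation of
\[
\begin{bmatrix}Q\\0\end{bmatrix},\quad\begin{bmatrix}0\\\Sigma_0Y^\dagger JQ\end{bmatrix},\quad(Z_0-Z(\infty))^\dagger,\quad\text{and}\quad\begin{bmatrix}E_j^\dagger\\0\end{bmatrix},\ \begin{bmatrix}0\\\Gamma_j^\dagger\end{bmatrix}\quad(1\le j<k).
\]
Since $\deg Z_k\lesssim r\log\kappa+\sum_{j<k}\deg(Z_j-Z_0)$, the degrees grow at most geometrically in $k$. We have $Z-Z_k=[E-E_k,-\Gamma_k]$. Hence $(E-E_k)Q$ and $\Gamma_k\Sigma_0Y^\dagger JQ$ are stable, and \eqref{eq:compare} and orthogonality give
\begin{equation}\label{eq:orth}
\|E_k\|_2^2+\|\Gamma_k\|_2^2\le e^2,\qquad\langle E_k,E_j\rangle=\langle E,E_j\rangle,\qquad\langle\Gamma_k,\Gamma_j\rangle=0\qquad(1\le j<k).
\end{equation}

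\emph{Step 2: averaging.} Let a bar denote the average over $k$ with the weights $w_k=2(K-k)/(K(K-1))$, which sum to one and are at most $2/K$. By \eqref{eq:orth}, $\|\bar\Gamma\|_2^2\le2e^2/K$ and
\[
0\le\Big\|\sum_kE_k\Big\|_2^2\le Ke^2+2\sum_j(K-j)\Re\langle E,E_j\rangle=Ke^2+K(K-1)\Re\langle E,\bar E\rangle .
\]
Put $\bar F=G+\bar E$, let $N_1$ be the concatenation of the blocks $\sqrt{w_k}(Z_k-\bar Z)$, and let $\Sigma_1=I_K\otimes\Sigma$. Averaging the identities $Z_k\Sigma Z_k^\dagger=0$ gives
\begin{equation}\label{eq:avg}
\bar FJ\bar F^\dagger+N_1\Sigma_1N_1^\dagger=(R+\bar\Gamma)\Sigma_0(R+\bar\Gamma)^\dagger .
\end{equation}
The same decomposition into mean and variance gives
\begin{equation}\label{eq:cost}
\|\Xi-\bar F\|_2^2+\|N_1\|_2^2\le\sum_kw_k\|Z-Z_k\|_2^2\le2e^2-2\Re\langle E,\bar E\rangle\le\Big(2+\frac2{K-1}\Big)e^2 .
\end{equation}

\emph{Step 3: correction.} Let $\delta=\bar\Gamma\Sigma_0Y^\dagger J$, $F=\bar F-\delta$ and $R'=R-\bar FY$. Then $\|\delta\|_2\lesssim e/\sqrt K$ and $\|R'\|_2\lesssim e$. By Step~1, $(\Xi-F)Q$ is stable, so $F$ is stable and interpolates. Since $\delta J\bar F^\dagger=\bar\Gamma\Sigma_0(R-R')^\dagger$, equation \eqref{eq:avg} becomes
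\[
FJF^\dagger+N_1\Sigma_1N_1^\dagger=J+\bar\Gamma\Sigma_0R'^\dagger+R'\Sigma_0\bar\Gamma^\dagger+\bar\Gamma\Sigma_0\bar\Gamma^\dagger+\delta J\delta^\dagger=J+N_2\Sigma_2N_2^\dagger ,
\]
where
\[
N_2=[K^{1/4}\bar\Gamma\Sigma_0,\ K^{-1/4}R',\ \bar\Gamma,\ \delta],\qquad\Sigma_2=\diag\Big(\begin{bmatrix}0&I\\I&0\end{bmatrix},\Sigma_0,J\Big).
\]
We have $\|N_2\|_2^2\lesssim e^2/\sqrt K$. Take $N=[N_1,N_2]$ and $\Sigma_N=\diag(\Sigma_1,-\Sigma_2)$. The error bound follows from \eqref{eq:cost} and the bound on $\delta$, and the degree bound follows from subadditivity.
\end{proof}

\subsection{Removal of the auxiliary noise channels}

The columns of $N$ act as additional inputs. They can be removed by feeding unused outputs back into them through a phase shifter. We choose the phase by averaging, as in the theory of Aleksandrov--Clark measures \cite{CMR06}.

\begin{lemma}\label{lem:feedback}
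Let $f$ be a stable $p\times q$ matrix with $q\ge p$, and let $h,d\in\RH$ have sizes $p\times k$ and $p\times q$. Let $(\sigma_i,v_i)$, $1\le i\le j$, be pairs with $\Re\sigma_i>0$ and $v_i\in\mathbb C^q$. There is a stable $k\times q$ matrix $W$ with $\deg W\lesssim j+\deg[f,h]$ and $W(\sigma_i)v_i=0$ for all $i$, such that
\[
(f+hW)(f+hW)^\dagger=ff^\dagger+hh^\dagger,\qquad\|d-hW\|_2^2\le\|d\|_2^2+\|h\|_2^2 .
\]
\end{lemma}

\begin{proof}
By (F3) there is a co-inner $S=[S_1,S_2]$ with $k$ rows such that $fS_1^\dagger+hS_2^\dagger=0$. For each $i$ in turn, multiply $S$ on the left by the inner factor $I-2\Re\sigma_i\,(s+\sigma_i^*)^{-1}\Pi_i$, where $\Pi_i$ is the orthogonal projection onto the span of $S_1(\sigma_i)v_i$. This arranges that $S_1(\sigma_i)v_i=0$ for all $i$.

For $|\alpha|=1$ outside the spectrum of $S_2(\infty)$, put
\[
P_\alpha=\alpha(\alpha I-S_2)^{-1},\qquad W_\alpha=(\alpha I-S_2)^{-1}S_1 .
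\]
Both are proper. As $S$ is contractive in the closed right half plane, away from the poles of $P_\alpha$ we have there
\begin{equation}\label{eq:W}
W_\alpha(s)W_\alpha(s)^\dagger\le P_\alpha(s)+P_\alpha(s)^\dagger-I ,
\end{equation}
with equality on the axis. So $P_\alpha$ has positive Hermitian part. It therefore has no poles in the open right half plane and at most simple poles on the axis. A pole of $W_\alpha$ would make the left side of \eqref{eq:W} grow at least quadratically, so $W_\alpha$ is stable. Also $W_\alpha(\sigma_i)v_i=0$.

From $S_1f^\dagger=-S_2h^\dagger$ we get $W_\alpha f^\dagger=(I-P_\alpha)h^\dagger$. Together with equality in \eqref{eq:W}, this proves the required identity for every admissible $\alpha$.

At a fixed point of the axis, $(\alpha I-S_2)^{-1}S_1=\sum_{n\ge0}\alpha^{-n-1}S_2^nS_1$ for $|\alpha|>1$, and
\[
\sum_{n\ge0}S_2^nS_1S_1^\dagger S_2^{\dagger n}=\sum_{n\ge0}S_2^n(I-S_2S_2^\dagger)S_2^{\dagger n}\le I .
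\]
Thus, for $\alpha$ uniform on the unit circle, $W_\alpha$ has mean zero and $W_\alpha W_\alpha^\dagger$ has mean at most $I$. Integrating over frequency, the mean of $\|d-hW_\alpha\|_2^2$ is at most $\|d\|_2^2+\|h\|_2^2$. Some admissible $\alpha$ therefore satisfies this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $F$ and $N$ from Proposition~\ref{prop:average}, with $K\lesssim\varepsilon^{-2}$ chosen so that $c/\sqrt K\le\varepsilon$. Diagonalizing $\Sigma_N$ and using (F2), write $N\Sigma_NN^\dagger=N_+N_+^\dagger-N_-N_-^\dagger$ with $N_\pm\in\RH$ and $\|N_+\|_2^2+\|N_-\|_2^2=\|N\|_2^2$.

We first make the model real. Write $F=F_1+\imath F_2$ with $F_1,F_2$ real, and put $L=[N_+,N_-^\#]/\sqrt2$. Apply $^\#$ to the identity $FJF^\dagger+N\Sigma_NN^\dagger=J$, recall that $J^\#=-J$, and take half the difference of the two identities. This gives
\[
F_1JF_1^\dagger+F_2JF_2^\dagger+LL^\dagger-(LL^\dagger)^\#=J .
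\]
Let $N'=[F_2,\ L\Upsilon^\dagger+L^\#\Upsilon^\top]$, a real member of $\RH$. By \eqref{eq:real}, and because $\Xi$ is real,
\[
F_1JF_1^\dagger+N'JN'^\dagger=J,\qquad\|\Xi-F_1\|_2^2+\|N'\|_2^2=\|\Xi-F\|_2^2+\|N\|_2^2\le(2+\varepsilon)e^2 .
\]
The function $F_1$ interpolates, since the data are closed under conjugation.

Pad $\Xi$, $F_1$ and the $\nu_i$ with zeros to $q=\max\{m,2\ell\}$ fields. Apply Lemma~\ref{lem:feedback} with $p=2\ell$, $f=F_1\Upsilon$, $h=N'\Upsilon$, $d=(\Xi-F_1)\Upsilon$ and $v_i=\Upsilon^\dagger\nu_i$. Let $\Xi_r$ be the real matrix that corresponds to $f+hW$ under \eqref{eq:real}. It is stable, $\Xi_rJ\Xi_r^\dagger=J$, and its squared error is at most $(2+\varepsilon)e^2$. It interpolates, again by closure under conjugation. Its degree is at most $c_1^Kr\log\kappa$ for an absolute constant $c_1$. Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\section{Examples Showing that the Bounds are Sharp}\label{sec:sharp}

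In this section a \emph{competitor} for $\Xi$ is any stable, physically realizable system with the same number of outputs and at least as many inputs. Its transfer function is denoted by $\Xi'$.

\subsection{The error factor (passive system)}

A classical model can omit a rapidly oscillating part of the response. A quantum model that omits it must supply something else with the same commutator, and this doubles the squared error.

\begin{theorem}\label{thm:sqrt2}
For each $\varepsilon>0$ there is an $r$ with the following property. For every $n'$ there are a stable, completely passive system $\Xi$ with $m=\ell=1$ and $\|\Xi\|_\infty=1$, and a real stable $G$ with $\deg G\le r$ and $0<\|\Xi-G\|_2<\infty$, such that every competitor with at most $n'$ modes satisfies
\[
\|[\Xi,0]-\Xi'\|_2\ge(\sqrt2-\varepsilon)\|\Xi-G\|_2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the system.} For even $k$, let $q$ be the real monic Hurwitz polynomial with $|q(\imath\omega)|^2=1+\omega^{2k}$. Put $g=s^k/q$, $h=1/q$, $b=(s-1)/(s+1)$ and $u=\alpha b^n$, where $|\alpha|=1$ and $\alpha\ne1$. Define
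\[
\xi=g-\frac{h^2u}{1-gu}=\frac{s^k-q^\dagger u}{q-s^ku}.
\]
Since $|g|<1$ at finite points of the closed right half plane, $\xi$ is stable, with $\xi(\infty)=1$. The second expression shows that it is inner. The corresponding passive system has the quadrature transfer function $\Xi=\xi\Upsilon\Upsilon^\dagger+\xi^\#\Upsilon^\#\Upsilon^\top$. Take $G=gI_2$ and $r=2k$, so that $e^2:=\|\Xi-G\|_2^2=2\|\xi-g\|_2^2$.

On the axis, $\xi-g=-\sum_{j\ge1}h^2g^{j-1}u^j$. Let $\tau_M$ be the part of this series with $j>M$. Since $|g|^2+|h|^2=1$, the means over $\alpha$ of $\|\xi-g\|_2^2$ and $\|\tau_M\|_2^2$ are $\|h\|_2^2\le\frac12$ and $\|hg^M\|_2^2$. Given $0<\eta<\frac12$, fix $M$ with $\|hg^M\|_2\le\eta^2$. For each $n$ we can then choose $\alpha\neq1$ with
\[
\|\xi-g\|_2^2+\eta^{-2}\|\tau_M\|_2^2\le\|h\|_2^2+\eta^2 .
\]
In particular $\|\tau_M\|_2\le\eta$ and $e^2\le2\|h\|_2^2+2\eta^2$.

\emph{Step 2: near orthogonality.} Fix $d=2n'+2k$. We claim that, for large $n$,
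\begin{equation}\label{eq:RL}
|\langle\xi-g,v\rangle|\le2\eta\|v\|_2\quad\text{for all scalar }v\in\RH\text{ with }\deg v\le d .
\end{equation}
It suffices to show that $\langle\varphi b^n,v\rangle\to0$ uniformly over such $v$ of norm one, for each fixed $\varphi=h^2g^{j-1}$. Note that $\varphi$ is bounded and integrable on the axis.

The set where $|v|>\lambda$ contributes at most $\|\varphi\|_\infty/\lambda$. The function $v\mathbf 1_{\{|v|\le\lambda\}}$ has total variation $\lesssim d\lambda$, because $\Re v$, $\Im v$ and $|v|^2$ are rational in $\omega$ of degree at most $2d$. By integration by parts, its contribution is $\lesssim d\lambda\sup_\omega|\int_{-\infty}^\omega\varphi b^n|$. These integrals tend to zero by the Riemann--Lebesgue lemma, applied with the phase of $b$ as the variable. The convergence is uniform in $\omega$ because $\varphi$ is integrable. Letting $n\to\infty$ and then $\lambda\to\infty$ proves \eqref{eq:RL}.

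\emph{Step 3: the lower bound.} Let $\Xi'$ be a competitor with at most $n'$ modes and finite error, and put $V=\Xi'-[G,0]$. Then $V\in\RH$ is real of degree at most $d$, so \eqref{eq:RL} gives $|\langle[\Xi-G,0],V\rangle|\le4\eta\|V\|_2$.

By \eqref{eq:freq}, the rows $\Upsilon^\dagger\Xi'$ and $\Upsilon^\top\Xi'$ have length at least one on the axis. The corresponding rows of $G$ have length $|g|$. Hence $\|V\|_2\ge\rho:=\sqrt2\,\|1-|g|\|_2$. For $8\eta\le\rho$ we obtain
\[
\frac{\|[\Xi,0]-\Xi'\|_2^2}{e^2}\ge1+\frac{\|V\|_2^2-8\eta\|V\|_2}{e^2}\ge1+\frac{\rho^2-8\eta\rho}{2\|h\|_2^2+2\eta^2}.
\]
As $k\to\infty$, both $|h|$ and $1-|g|$ converge in $L^2$ to the indicator function of $[-1,1]$. Taking first $k$ large and then $\eta$ small makes the right side as close to $2$ as desired.
\end{proof}

\subsection{The number of modes (active system)}

In the next example the squeezed quadrature varies with frequency. This forces a noise spectrum that decays like the reciprocal of the detuning over many octaves. Away from its zeros and poles, however, a nonnegative rational function behaves like an \emph{even} power of the detuning.

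\begin{theorem}\label{thm:log}
For each $\beta\ge1$ there are $c_\beta>0$ and $\kappa_\beta$ with the following property. For all $r\ge6$ and $\kappa\ge\kappa_\beta$ there are a stable, physically realizable system $\Xi$ with $m=2$, $\ell=1$, $D=[I_2,0]$ and $\|\Xi\|_\infty\le\kappa$, and a real stable $G$ with $G(\infty)=D$ and $\deg G\le r$, such that every competitor with
\[
\|[\Xi,0]-\Xi'\|_2\le\beta\|\Xi-G\|_2
\]
has at least $c_\beta r\log\kappa$ modes.
\end{theorem}

\begin{proof}
\emph{Step 1: the system.} Let $p=\lfloor(r-2)/4\rfloor$, let $L\ge2$ be a power of two, and set $\Omega_{\pm j}=\pm10^jL$ for $1\le j\le p$. Define
\[
a_0(s)=\frac L{(s+1)(s+L)},\qquad a(s)=\sum_{0<|j|\le p}a_0(s-\imath\Omega_j).
\]
Then $a$ is real and stable. Since $|a_0(\imath t)|\le\min\{1,L/t^2\}$ and the centers $\Omega_j$ are at least $20L$ apart, $\|a\|_\infty\le2$. The quantity
\[
|\Im a_0(\imath t)|=\frac{L(L+1)|t|}{(1+t^2)(L^2+t^2)}
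\]
is at least $1/(4t)$ for $1\le t\le L$, and is always at most $2L^2/|t|^3$. For such $t$, every other center $\Omega_{j'}$ is at distance at least $0.8|\Omega_{j'}|$ from $\Omega_j+t$, so together they contribute less than $1/(8L)$. Hence
\begin{equation}\label{eq:ima}
|\Im a(\imath(\Omega_j+t))|\ge\frac1{8t}\qquad(1\le j\le p,\ 1\le t\le L).
\end{equation}

Let $P_0(t)=\sum_{i=0}^{\log_2L}2^i/(t^2+4^i)$. Checking the ranges $|t|\le1$, $1\le|t|\le L$ and $|t|\ge L$ shows that $|\Im a_0(\imath t)|\le5P_0(t)$. The even function $P(\omega)=6\sum_{0<|j|\le p}P_0(\omega-\Omega_j)$ therefore satisfies $|\Im a|\le P\lesssim1$ and $\int P\lesssim p\log L$. By (F1) there is a scalar $v\in\RH$ with $|v|^2=P+\Im a$ on the axis. Let $w$ be the real $1\times2$ row that corresponds to $v$ under \eqref{eq:real}. Since $\Im a$ is odd in $\omega$, we have $wJw^\dagger=2\Im a$ and $ww^\dagger=2P$.

With $\chi=8\sqrt L$ and $\Omega=2\Omega_p$, put $k_1=(s-\chi\Omega)/(s+\Omega)$ and $k_2=(s-\Omega)/(s+\chi\Omega)$. Then $k_1k_2^\dagger=1$, and $|k_2(\imath\omega)|\le1/(4\sqrt L)$ for $|\omega|\le\Omega$. Set
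\[
\Xi=\begin{bmatrix}k_1&0&0_{1\times2}\\ak_1&k_2&w\end{bmatrix},\qquad G=\begin{bmatrix}k_1&0&0_{1\times2}\\ak_1&k_2&0_{1\times2}\end{bmatrix}.
\]
Direct multiplication gives \eqref{eq:freq}, so Lemma~\ref{lem:realize} applies to $\Xi$. Moreover $\deg G\le4p+2\le r$, $\|\Xi-G\|_2^2\lesssim p\log L$ and $\|\Xi\|_\infty\lesssim\sqrt L$. For large $\kappa$ we can choose $L$ so that $\|\Xi\|_\infty\le\kappa$ and $\log\kappa\lesssim\log L$.

\emph{Step 2: the spectrum forced on a competitor.} Let $\Xi'$ have $n'$ modes and satisfy the error bound. By \eqref{eq:freq}, the row $z=[-a,1]\Xi'$ satisfies $zJz^\dagger=2\Im a$, so $\|z\|^2\ge2|\Im a|$ on the axis. Put
\[
w'=[-a,1](\Xi'-[G,0])=z-[0,k_2,0,\dots,0],\qquad\rho(\omega)=\|w'(\imath\omega)\|^2 .
\]
By \eqref{eq:ima}, the bound on $k_2$ and the assumed error bound,
\begin{equation}\label{eq:rho}
t\rho(\Omega_j+t)\ge\frac1{16}\quad(1\le j\le p,\ 1\le t\le L),\qquad\int_{\mathbb R}\rho\,d\omega\lesssim\beta^2p\log L .
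\end{equation}
Being rational and nonnegative, $\rho$ is a constant multiple of $\prod_{i=1}^d|\omega-z_i|^{2\epsilon_i}$, with $z_i\in\mathbb C$, $\epsilon_i=\pm1$ and $d\lesssim n'+p$.

\emph{Step 3: counting zeros and poles.} Fix $M\ge1$ and assume that $\log L\ge M$. For each $j\in\{1,\dots,p\}$, take $\lfloor(\log L)/M\rfloor$ consecutive windows of length $M$ in the range $0\le\tau\le\log L$ of the variable $\tau=\log t$. Let $\mathcal N\ge p\log L/(2M)$ be the total number of windows. The function $\phi_j(\tau)=\log(t\rho(\Omega_j+t))$ has derivative
\[
\phi_j'=1+2\sum_i\epsilon_i\,\Re\frac t{t-(z_i-\Omega_j)} .
\]
Put $\theta_i=\min\{t/|z_i-\Omega_j|,\ |z_i-\Omega_j|/t\}$. When $\theta_i\le\frac12$, the fraction in the $i$-th term is within $2\theta_i$ of $0$ or $1$. Call a window \emph{good} if $\sum_i\max\theta_i\le\frac18$, the maxima being taken over the window. On a good window $\phi_j'$ is within $\frac12$ of an odd integer, so $\phi_j$ is monotone with $|\phi_j'|\ge\frac12$. By the first part of \eqref{eq:rho}, such a window contributes
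\[
\int\exp(\phi_j)\,d\tau\ge\tfrac18\big(\exp(M/2)-1\big)
\]
to the integral of $\rho$.

For fixed $i$ and $j$, a geometric series bounds the sum of $\max\theta_i$ over the windows by a constant times $\min\{1,L/|z_i-\Omega_j|\}$. The discs of radius $\Omega_j/2$ about the $\Omega_j$ are disjoint, so the sum of these bounds over $j$ is $\lesssim1$. Thus at most $c_0d$ windows fail to be good, for an absolute constant $c_0$.

If $c_0d\le\mathcal N/2$, then
\[
\int_{\mathbb R}\rho\,d\omega\ge\frac{\exp(M/2)-1}{32M}\,p\log L .
\]
This contradicts \eqref{eq:rho} once $M$ is large enough in terms of $\beta$. For that $M$ we conclude that $p\log L/M\lesssim d\lesssim n'+p$. For $\kappa\ge\kappa_\beta$ the term $p$ on the right can be absorbed, and $n'\ge c_\beta r\log\kappa$ follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a stable linear quantum stochastic system with gain at most $\kappa$, where $\kappa\ge2$, the $\mathcal{H}_2$ error of any stable classical model of order $r$ can be matched within a factor $\sqrt2+\varepsilon$ by a stable, physically realizable model with $\max\{m,2\ell\}$ inputs and at most $C_\varepsilon r\log\kappa$ modes. Neither $\sqrt2$ nor the order $r\log\kappa$ can be improved. Classical $\mathcal{H}_2$ error bounds and approximation rates therefore carry over to active quantum systems at this price, without assumptions on Gramians or time scales.

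Two questions remain. Our constant $C_\varepsilon$ is large, so the construction shows what is achievable but is not yet a practical algorithm, and the best dependence on $\varepsilon$ is unknown. We also do not know what can be achieved for active systems with $m<2\ell$ when no input may be added.

\end{document}
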